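# Approximation thresholds for traffic assignment with non-convex arc costs and mixed fleets

Claude

*Autonomous unpublished manuscript*

*Keywords:* Traffic assignment; Emissions; Vehicle classes; Convex envelope; Hardness of approximation

## Abstract

Emission models can make the system-optimal Traffic Assignment (TA) problem non-convex, and so can vehicle classes that differ in their costs. We determine how well such problems can be approximated. Let $g$ be the total cost per unit length of a road, as a function of the flows of a fixed number of classes. Let $\rho(g)$ be the supremum of the ratio between $g$ and its convex envelope. For every continuous $g\ge0$ with $g(0)=0$, approximating the optimal cost within any factor below $\rho(g)$ is NP-hard, even on acyclic networks with identical arcs and identical demands. If $g$ is non-decreasing and the cost per vehicle is bounded away from zero, the same holds on networks of two-way roads. Under positivity, Lipschitz and computability conditions on $g$, and if the envelope is non-decreasing, one linear program attains the factor $(1+\varepsilon)\rho(g)$. These conditions hold for a standard model of fleets of emitting vehicles. In that model, unless P = NP, optimal speed limits admit no approximation scheme once two emission curves have a non-constant difference. If an emission-free class is added, they admit no constant factor.

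## 1. Introduction

Transport planners use TA to estimate how far vehicle emissions could be reduced by changing routes. Emissions per kilometre are high at both low and high speeds, so the optimisation problem behind this estimate is generally non-convex. Tidswell et al. (2021) proved it strongly NP-hard and developed heuristics. As a benchmark, they used the model with emission-minimising speed limits, which can be solved by conventional methods. They left fleets with different emission profiles to future research.

NP-hardness does not say whether an efficient method can come within one per cent of the optimum, or only within a factor of two. Nor does it say whether a benchmark can be improved, or whether speed limits still help when the fleet is mixed. The same questions arise in other non-convex TA models, such as those with several values of time, with autonomous vehicles, or with interacting flows at junctions.

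In this paper, we answer these questions with one quantity that is computed on a single arc. For a road with total cost $g$ and convex envelope $\check g$, it is $\rho(g)=\sup g/\check g$. We show the following.

- For **every** continuous $g\ge 0$ with $g(0)=0$, and any fixed number of classes, every approximation factor below $\rho(g)$ is NP-hard (Theorem 2). This extends to two-way roads if $g$ is non-decreasing and the cost per vehicle is bounded away from zero.
- Under the regularity conditions of Property 1, the factor $(1+\varepsilon)\rho(g)$ is attained in polynomial time (Theorem 3). Unless P = NP, such a model therefore has an approximation scheme exactly when $g$ is convex.
- For mixed fleets, the envelope describes a road whose capacity is divided among the classes (Lemma 4). Planning for such dedicated lanes, and then using the resulting flow on the undivided roads, is optimal in the worst case.

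The lower bound comes from a statement that does not involve costs. It is NP-hard to tell whether the flows on a set of roads can be arranged in a prescribed distribution, or whether every routing leaves almost all of them near its mean. The networks used have many origin–destination (OD) pairs and are not required to be planar.

Section 2 defines the model and reviews earlier work. The lower bound is proved in Section 3 and the upper bound in Section 4. Section 5 treats mixed fleets, and Section 6 concludes.

## 2. The traffic assignment problem

Fix a number $J\ge1$ of vehicle classes. We write $[n]=\{1,\dots,n\}$, $|x|$ for the $\ell_1$-norm, and $\mathbf 1_j$ for the $j$th unit vector. Inequalities between vectors, and monotonicity, are understood coordinatewise.

A *road type* is a continuous function $g:\mathbb R_+^J\to\mathbb R_+$ with $g(0)=0$ that is not identically zero. It gives the total cost on a road of unit length and capacity. For one class with per-vehicle cost $c$, we have $g(x)=x\,c(x)$. Let $\mathcal F$ be a fixed finite set of road types.

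**Definition 1** (*System-optimal flow problem SO($\mathcal F$)*).

INSTANCE: A directed graph in which each arc $a$ has a length $s_a\in\mathbb Q_{>0}$, a capacity $k_a\in\mathbb Q_{>0}$ and a type $g_a\in\mathcal F$. A non-empty set of commodities $i$, each with an origin $o_i$, a destination $t_i\neq o_i$ reachable from $o_i$, a demand $d_i\in\mathbb Q_{>0}$ and a class.

TASK: Split each demand among simple $o_i$–$t_i$ paths so as to minimise
$$C(f)=\sum_a s_a k_a\, g_a(f_a/k_a),$$
where $f_a\in\mathbb R_+^J$ is the vector of class flows on $a$.

We denote the optimal value by OPT. Capacities are scale parameters, as in the BPR (Bureau of Public Roads) travel-time function, and are not constraints.

### 2.1. The convex envelope

The *convex envelope* of $g$ is
$$\check g(x)=\inf\Big\{\sum_\nu\lambda_\nu g(z^\nu):\ \lambda_\nu\ge0,\ \sum_\nu\lambda_\nu=1,\ z^\nu\in\mathbb R_+^J,\ \sum_\nu\lambda_\nu z^\nu=x\Big\},$$
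where the sums are finite. It is the largest convex function below $g$. Define
$$\rho(g)=\sup_{x:\,g(x)>0}\frac{g(x)}{\check g(x)}\in[1,\infty],\qquad \rho(\mathcal F)=\max_{g\in\mathcal F}\rho(g).$$
Then $\rho(g)=1$ if and only if $g$ is convex.

**Example 2.1.** Suppose that travel time is $1+|x|$ and that the second of two classes values time four times as highly as the first. Then $g(x)=(x_1+4x_2)(1+|x|)$. Two roads that each carry $(2,1)$ cost 24 each. If they carry $(4,0)$ and $(0,2)$ instead, their average cost is 22. Thus $g$ is not convex, although all per-vehicle costs are increasing.

### 2.2. Literature overview on non-convex TA

Raith et al. (2016) and Patil (2016) use speed limits to make emission costs monotonic. Bach et al. (2026) compare routing and speed limits numerically in a dynamic model. Multiclass TA goes back to Dafermos (1972). Yang and Huang (2004) study it with different values of time, and Lazar et al. (2018) bound the price of anarchy with autonomous vehicles.

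The closest earlier result is that of Paccagnan and Gairing (2021). They determine the approximation threshold of atomic congestion games with non-decreasing per-user costs and convex total costs. Their lower bound uses explicitly listed strategy sets, and its source is the indivisibility of users. Here flow is divisible, costs may be non-convex and depend on several classes, and every path of the network is available. Hardness is also known for particular network design costs (Andrews, 2004; Chakrabarty et al., 2015). We know of no published threshold for general non-convex costs with divisible flow.

Several of our tools are standard. As in Paccagnan and Gairing (2021), we adapt the partition systems of Feige (1998). Lemma 1 is a variant of the random construction of structures without short cycles (Erdős and Hajnal, 1966; Feder and Vardi, 1998; Kun, 2013). Andrews (2004) and Dinitz et al. (2012) also remove short cycles in network hardness proofs. Relaxation by convex envelopes (Falk and Soland, 1969) and geometric grids (Magnanti and Stratila, 2012) are well known. Our main contribution is the lower bound, which shows that they cannot be beaten.

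## 3. NP-hardness of approximation

We reduce from 3-SAT in two steps. We first build a system in which each commodity chooses among a few sets of roads. We then realise this system as a network in which other paths do not help. The starting point is the following form of the PCP and parallel repetition theorems.

**Theorem 1** (Arora et al., 1998; Raz, 1998; regular form in Feige, 1998). *For every $\delta>0$ there are positive integers $q,q',D_U,D_V$ and a polynomial-time algorithm that maps a 3-SAT formula to the following data:*

- *a bipartite graph on $U\cup V$, with all degrees in $U$ equal to $D_U$ and all degrees in $V$ equal to $D_V$;*
- *a map $\pi_{uv}:[q]\to[q']$ for each edge $uv$.*

*A labelling $\ell$, with values in $[q]$ on $U$ and in $[q']$ on $V$, satisfies $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$. If the formula is satisfiable, some labelling satisfies all edges. Otherwise, no labelling satisfies more than a fraction $\delta$ of them.*

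### 3.1. A sampling template

We need lists of tuples whose entries behave like pairwise independent samples but form no short cycles. The degree bound must not depend on the length of the excluded cycles. For a function $F$ on $[N]$, let $\bar F$ denote its average.

**Lemma 1.** *Let $S\ge2$, $T$ and $C_0$ be positive integers, and let $\xi\in(0,1)$. There is an integer $\Delta$ such that, for every $H$, there are $N$, $M\ge C_0N$ and lists $\mathcal T_1,\dots,\mathcal T_T$ of $M$ tuples from $[N]^S$ each, with these properties.*

*(a) Each tuple has distinct entries, and each point of $[N]$ lies in at most $\Delta$ tuples. The incidence graph between the points and all $TM$ tuples has no cycle of length at most $2H$.*

*(b) For each list $\mathcal T$, positions $k\ne k'$ and functions $F,F':[N]\to[0,1]$,*
$$\Big|\frac1M\sum_{\mathbf y\in\mathcal T}F(y_k)F'(y_{k'})-\bar F\,\bar F'\Big|\le\xi .$$

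**Proof.** Fix integers $C\ge\max\{2C_0,4/\xi^2\}$ and $\Delta\ge16T^2CS^2/\xi$. Draw $CN$ independent uniform tuples for each list, and let $N\to\infty$.

Fix a list, two positions and two $\{0,1\}$-valued functions. By Hoeffding's inequality, the error in (b) exceeds $\xi/2$ with probability at most $2e^{-2N}$. There are at most $TS^24^N$ such choices. Hence, with probability tending to one, the error is at most $\xi/2$ for all of them. By bilinearity, this extends to $[0,1]$-valued functions.

Call a tuple *bad* if it has a repeated entry, lies on a cycle of length at most $2H$, or contains a point that lies in more than $\Delta$ tuples. We bound the three kinds in turn.

- The expected number of tuples with a repeated entry is at most $TCS^2$.
- The expected number of cycles of length $2n$ is at most $N^n(TCN)^n(S^2/N^2)^n=(TCS^2)^n$.
- A given entry of a given tuple lies in at most $TCS$ other tuples in expectation. By Markov's inequality, a tuple is of the third kind with probability at most $TCS^2/\Delta$.

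The expected number of bad tuples is therefore at most $\xi CN/16+O(1)$. For large $N$, some outcome has at most $\xi CN/4$ bad tuples and all errors at most $\xi/2$.

Delete exactly $\lfloor\xi CN/4\rfloor$ tuples from each list, including all bad ones. This changes each average by at most $\xi/4$ and leaves $M\ge CN/2\ge C_0N$ tuples per list. □

### 3.2. Route systems

A *route system* has a set $R$ of *resources* and a set $I$ of commodities. Each commodity has a class, the common demand $d$, and $q$ *options*. The options of a commodity are pairwise disjoint, possibly empty, subsets of $R$. The *incidence graph* joins a commodity to the resources in its options.

A *split* assigns to each commodity $i$ a probability vector $p_i$ over its options. It induces *loads* $L_r\in\mathbb R_+^J$. Here $L_{r,j}$ is the sum of $d\,p_i(l)$ over all commodities $i$ of class $j$ and all options $l$ of $i$ that contain $r$.

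**Lemma 2.** *Let $z^1,\dots,z^m\in\mathbb Q_+^J$ have average $\bar x$, and let $\eta>0$. There are $q$, $S$ and a rational $d>0$ such that, for every $\zeta>0$, there is an integer $\Delta$ with the following property. For every $H$, a 3-SAT formula can be mapped in polynomial time to a route system with demand $d$ that satisfies (a)–(c).*

*(a) In the incidence graph, resources have degree at most $S$, commodities have degree at most $\Delta$, and there is no cycle of length at most $2H$. Moreover, $|I|\le\zeta|R|$.*

*(b) If the formula is satisfiable, there is a split under which $R$ divides into $m$ equal parts, with load $z^\nu$ throughout part $\nu$. In this split, each commodity uses a single option.*

*(c) Otherwise, every split satisfies $\frac1{|R|}\sum_r|L_r-\bar x|\le\eta$.*

**Proof.** *Parameters.* Let $Z\geq1$ be an integer bounding all coordinates of the $z^\nu$. Apply Theorem 1 with $\delta=(\eta/(2JZ))^2$, and put $Y=qJZ$. Choose an integer $n\ge2$ and $\xi\in(0,1)$ such that all $nz^\nu$ are integral and, with $d=1/(nD_V)$,
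$$dY+3\xi Y^2\le\big(\eta/(2J)\big)^2. \tag{1}$$
Put $S=Y/d$, $T=D_UD_Vm^{q'}$ and $C_0=\lceil D_VJ/\zeta\rceil$. Take $\Delta$ and the lists from Lemma 1. They do not depend on the formula, so they can be built into the algorithm.

*Construction.* A *pattern* is a pair $\tau=(v,\varphi)$ with $v\in V$ and $\varphi:[q']\to[m]$. For each neighbour $u$ of $v$, class $j$ and label $l\in[q]$, give $\tau$ exactly
$$n\,z_j^{\varphi(\pi_{uv}(l))}$$
*slots of kind* $(u,j,l)$. A pattern has at most $D_VJqnZ=S$ slots, which we number by distinct elements of $[S]$.

Two patterns *conflict* if their nodes in $V$ have a common neighbour. This includes the case where these nodes coincide. Each pattern conflicts with fewer than $T$ others. We can therefore greedily choose colours $\chi(\tau)\in[T]$ that differ on conflicting patterns.

The commodities are the triples $(u,j,y)\in U\times[J]\times[N]$, where $j$ is the class. The resources are the pairs $(\tau,\mathbf y)$ with $\mathbf y\in\mathcal T_{\chi(\tau)}$. If slot $k$ of $\tau$ has kind $(u,j,l)$, we place $(\tau,\mathbf y)$ in option $l$ of commodity $(u,j,y_k)$. The entries of $\mathbf y$ are distinct, so the options of each commodity are disjoint.

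*Proof of (a).* Resources have degree at most $S$. Also $|I|=|U|JN\le D_V|V|JN$ and $|R|\ge|V|C_0N$, so $|I|\le\zeta|R|$.

Map $(u,j,y)$ to the point $y$, and $(\tau,\mathbf y)$ to the tuple $\mathbf y$ of list $\chi(\tau)$. This maps edges to edges of the incidence graph in Lemma 1. It is injective on the neighbours of a resource, because tuples have distinct entries. It is injective on the neighbours of a commodity $(u,j,y)$, because distinct patterns with a slot for $u$ have different colours.

Commodities therefore have degree at most $\Delta$. Furthermore, a cycle maps to a closed non-backtracking walk of the same length, and such a walk contains a cycle. This excludes cycles of length at most $2H$.

*Proof of (b).* Let $\ell$ satisfy all edges, and let each commodity $(u,j,y)$ use option $\ell(u)$. The class-$j$ load on a resource of pattern $(v,\varphi)$ is
$$d\sum_{u\sim v}n\,z_j^{\varphi(\pi_{uv}(\ell(u)))}=z_j^{\varphi(\ell(v))}.$$
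As $\varphi$ varies, $\varphi(\ell(v))$ takes each value in $[m]$ equally often.

*Proof of (c).* Fix a split and a class $j$. Let $\bar p_u$ be the average of $p_{(u,j,y)}$ over $y$. Define probability vectors on $[q']$ by
$$w_v(b)=\frac1{D_V}\sum_{u\sim v}\ \sum_{l:\,\pi_{uv}(l)=b}\bar p_u(l).$$
Label each $u$ according to $\bar p_u$ and each $v$ according to $w_v$, independently. The expected fraction of satisfied edges is the average of $\sum_b w_v(b)^2$ over $v$. By Theorem 1,
$$\frac1{|V|}\sum_v\sum_b w_v(b)^2\le\delta. \tag{2}$$

Now fix $\tau=(v,\varphi)$. For a slot $k$ of kind $(u,j,l)$, put $F_k(y)=p_{(u,j,y)}(l)$. The class-$j$ load on $(\tau,\mathbf y)$ is $d\sum_kF_k(y_k)$, summed over the slots of class $j$. We compare it with
$$\bar L_\tau:=d\sum_k\bar F_k=\sum_b w_v(b)\,z_j^{\varphi(b)}.$$
For $k\ne k'$, apply Lemma 1(b) to the pairs $(F_k,F_{k'})$, $(F_k,1)$ and $(1,F_{k'})$. This shows that the average of
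$$(F_k(y_k)-\bar F_k)(F_{k'}(y_{k'})-\bar F_{k'})$$
over $\mathbf y$ is at most $3\xi$. For $k=k'$, it is at most 1. The mean square deviation of the load from $\bar L_\tau$ is thus at most
$$d^2S+3\xi d^2S^2=dY+3\xi Y^2.$$

For uniform $\varphi$, the numbers $z_j^{\varphi(b)}$ are independent, with mean $\bar x_j$ and variance at most $Z^2$. By (2), the average of $(\bar L_\tau-\bar x_j)^2$ over all patterns is at most $Z^2\delta$.

All patterns have equally many resources. By (1) and the Cauchy–Schwarz inequality, the average of $|L_{r,j}-\bar x_j|$ over $R$ is at most $\eta/(2J)+Z\sqrt\delta=\eta/J$. Summing over $j$ proves (c). □

### 3.3. Construction of the network

Take a route system satisfying Lemma 2(a), and numbers $W\ge1\ge\sigma>0$. Each resource shares a commodity with at most $S\Delta$ others. Colour the resources with $S\Delta+1$ colours so that resources sharing a commodity get different colours.

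Represent the resources by node-disjoint arcs of length 1. Give each commodity $i$ its own *terminals* $o_i$ and $t_i$. For each option of $i$, form a *route* from $o_i$ to $t_i$ that visits the resources of the option in increasing order of colour. The route is completed by new arcs, called *connectors*, which are *owned* by $i$. Connectors incident with a terminal have length $W$, and all others have length $\sigma$. An empty option gives a single connector from $o_i$ to $t_i$.

The resulting graph is acyclic, and each directed path has at most $S\Delta+2$ connectors. The next lemma controls paths that switch between routes, even if they ignore arc directions.

**Lemma 3.** *Let $Q$ be a simple $o_i$–$t_i$ path in the underlying undirected graph with at most $H$ connectors. Then $Q$ arises from a route of $i$ by replacing some of its resource arcs, possibly none, with edge-disjoint detours. Each detour passes through a terminal of another commodity.*

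**Proof.** Consider the part of the incidence graph formed by the owners of connectors on $Q$ and all their resources. Successive connectors on $Q$ have the same owner or touch the same resource, so this part is connected. It contains at most $H$ commodities, so any cycle in it has length at most $2H$. It is therefore a tree, which we root at $i$.

Let $N_{i'}$ be the union of the routes of commodity $i'$. The graphs $N_{i'}$ of the commodities in the tree cover $Q$. Two of them intersect only in a shared resource arc and its ends.

For a resource $r$ of $i$, let $K_r$ be the union of the $N_{i'}$ over the commodities below $r$. The graphs $K_r$ are pairwise node-disjoint, and $K_r$ meets $N_i$ only in the arc $r$. Every maximal subpath of $Q$ without edges of $N_i$ thus lies in one $K_r$ and joins the two ends of $r$. These subpaths are the detours. Replacing each by its arc $r$ gives a simple $o_i$–$t_i$ path in $N_i$, which must be a route.

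Finally, $K_r$ becomes a forest when its terminals are deleted. To see this, start with the arc $r$ and add the graphs $N_{i'}$, without terminals, in order of depth. Each is a union of disjoint paths and meets the earlier graph only in the arc of its parent resource. No cycle is created. The cycle formed by a detour and $r$ must therefore contain a terminal of $K_r$. □

The *two-way version* of a network has, for each arc, an additional reverse arc with the same parameters.

**Theorem 2.** *Let $g$ be a road type, $x\in\mathbb R_+^J$ and $\varepsilon>0$. A 3-SAT formula can be mapped in polynomial time to an instance of SO($\{g\}$) and an integer $B>0$ such that*
$$\mathrm{OPT}\le(\check g(x)+\varepsilon)B\ \text{ if it is satisfiable},\qquad \mathrm{OPT}\ge(g(x)-\varepsilon)B\ \text{ otherwise}.$$
*The graph is acyclic, all lengths and capacities equal 1, and all demands are equal.*

*If $g$ is non-decreasing and $g(y)\ge\gamma|y|$ for some $\gamma>0$ and all $y$, the instance can be chosen so that both bounds also hold in its two-way version.*

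*In either setting, approximating OPT within any factor smaller than $\rho(g)$ is NP-hard.*

**Proof.** *Parameters.* Take a nearly optimal convex combination in the definition of $\check g(x)$. Approximate its points and weights by rationals, and repeat points as needed. By continuity, we obtain $z^1,\dots,z^m\in\mathbb Q_+^J$ with average $\bar x$ such that
$$\frac1m\sum_\nu g(z^\nu)\le\check g(x)+\frac\varepsilon2,\qquad g(\bar x)\ge g(x)-\frac\varepsilon2.$$
Since $g$ is non-negative and continuous at $\bar x$, Markov's inequality gives an $\eta>0$ such that, for every finite family of points $y_r\in\mathbb R_+^J$,
$$\operatorname{avg}_r|y_r-\bar x|\le2\eta\quad\Longrightarrow\quad\operatorname{avg}_r\,g(y_r)\ge g(x)-\varepsilon. \tag{3}$$

Take $d$ and $S$ from Lemma 2, and put $g_0=\max_jg(d\mathbf 1_j)$. Choose the remaining constants in this order:

1. $W=1$ for the acyclic statement, and an integer $W\ge\max\{1,g(x)/(\gamma\eta)\}$ for the two-way statement;
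2. $\sigma$ with $1/\sigma\in\mathbb N$ and $\sigma Sg_0\le\varepsilon/4$;
3. $\zeta>0$ with $2\zeta Wg_0\le\varepsilon/4$, which determines $\Delta$;
4. $H=\max\{S\Delta+2,\ W\Delta/\sigma\}$.

Build the route system and its network, with all capacities equal to 1. We first prove the bounds with $|R|$ in place of $B$.

*Satisfiable formulas.* Send the split of Lemma 2(b) along the routes. The resource arcs cost at most $(\check g(x)+\varepsilon/2)|R|$. Each used connector carries $d$ units of one class. At most $S|R|$ connectors of length $\sigma$ are used, and at most $2|I|$ of length $W$. Together they cost at most
$$\sigma Sg_0|R|+2Wg_0|I|\le\varepsilon|R|/2.$$
The same flow is feasible, at the same cost, in the two-way version.

*Unsatisfiable formulas, acyclic network.* A directed path has at most $H$ connectors. It cannot pass through a terminal, since terminals are sources or sinks. By Lemma 3, every directed $o_i$–$t_i$ path is a route. Every feasible flow therefore comes from a split. By Lemma 2(c) and (3), the resource arcs alone cost at least $(g(x)-\varepsilon)|R|$.

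*Unsatisfiable formulas, two-way network.* Consider a feasible flow $f$ with path flows $h_Q$. We may assume $C(f)\le g(x)|R|$. Writing $\operatorname{len}(Q)$ for the length of $Q$, we then have
$$\sum_Qh_Q\operatorname{len}(Q)=\sum_as_a|f_a|\le\frac{g(x)|R|}{\gamma}\le\eta W|R|. \tag{4}$$

To each path $Q$ we assign an option of its commodity. We do so in such a way that $Q$ traverses, in the forward direction, all but at most $\operatorname{len}(Q)/W$ resources of that option. If $Q$ has at most $H$ connectors, Lemma 3 provides the option, because each detour has length at least $W$. Otherwise $\operatorname{len}(Q)\ge\sigma H\ge W\Delta$, and any option will do.

This assignment defines a split with loads $L_r$. Let $b_r\in\mathbb R_+^J$ be the flow that is assigned to options containing $r$ but does not traverse $r$ forwards. Then $f_r\ge L_r-b_r\ge0$, and (4) gives $\sum_r|b_r|\le\eta|R|$. By Lemma 2(c), the average of $|L_r-b_r-\bar x|$ is at most $2\eta$. Monotonicity and (3) yield
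$$C(f)\ge\sum_rg(L_r-b_r)\ge(g(x)-\varepsilon)|R|.$$

*Normalisation.* Subdivide all roads into pieces of length $\sigma$ and divide all lengths by $\sigma$. This gives unit lengths and $B=|R|/\sigma$.

Finally, given $1\le\rho'<\rho(g)$, choose $x$ and $\varepsilon$ with $g(x)-\varepsilon>\rho'(\check g(x)+\varepsilon)$. An approximation of OPT within the factor $\rho'$ then decides 3-SAT. □

## 4. An optimal approximation algorithm

An algorithm needs some control over $g$, and we use the following conditions.

**Property 1.** *There are constants $\gamma,\Gamma,\Lambda>0$ such that:*

*(a) $g(x)\ge\gamma|x|$ for all $x$, and $g(x)\le\Gamma|x|$ for $|x|\le1$;*

*(b) $g(x')\le(1+\Lambda\eta)g(x)$ whenever $x\le x'$, $|x'-x|\le\eta|x|$ and $0<\eta\le1$;*

*(c) for rational $x$ and $\eta$, a rational $\tilde g(x)\in[g(x),(1+\eta)g(x)]$ can be computed in time polynomial in the input length and $1/\eta$;*

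*(d) $\check g$ is non-decreasing.*

Condition (d) is automatic for one class, since $\check g$ is convex, non-negative and zero at the origin. It also holds whenever $g$ is non-decreasing, as one sees by scaling down one coordinate in a convex combination. It does not require $g$ itself to be monotonic.

**Algorithm 1: Routing by the convex envelope**

1. Choose a rational $\eta\le1/2$ of order $\varepsilon$ with $(1+\eta)(1+(2\Lambda+1)\eta)\le1+\varepsilon$.
2. Choose a rational $\delta>0$ of polynomial length such that $2J\delta\le\eta$ and
$$\frac{2\Gamma J\delta}{\eta}\sum_as_ak_a\le\eta\gamma\,s_{\min}d_{\min}.$$
3. Let $\mathcal Z$ consist of all vectors whose coordinates lie in $\{\delta,\delta(1+\eta),\delta(1+\eta)^2,\dots\}$. Cut off this sequence at its first term that is at least $\sum_id_i/k_{\min}$.
4. Over multicommodity flows $f$ in arc–node form and probability vectors $\lambda_a$ on $\mathcal Z$, solve
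$$\min\ \sum_as_ak_a\sum_{z\in\mathcal Z}\lambda_{a,z}\tilde g_a(z)\quad\text{s.t.}\quad f_a\le k_a\sum_{z\in\mathcal Z}\lambda_{a,z}z\ \text{ for all }a. \tag{5}$$
5. Decompose the flow into paths and cycles, discard the cycles, and return the paths.

**Theorem 3.** *Suppose that all types in $\mathcal F$ have Property 1 and that $\rho(\mathcal F)<\infty$. For $\varepsilon\in(0,1]$, Algorithm 1 runs in time polynomial in the input length and $1/\varepsilon$. On every network, it returns a flow of cost at most $(1+\varepsilon)\rho(\mathcal F)\,\mathrm{OPT}$.*

**Proof.** Since $J$ is fixed, the grid and the linear program have polynomial size. Let $P$ be the optimal value of (5).

Discarding cycles preserves the arc constraints in (5). By Property 1(d) and the definition of the envelope, the returned flow satisfies
$$g_a(f_a/k_a)\le\rho(\mathcal F)\,\check g_a(f_a/k_a)\le\rho(\mathcal F)\,\check g_a\Big(\sum_z\lambda_{a,z}z\Big)\le\rho(\mathcal F)\sum_z\lambda_{a,z}\tilde g_a(z).$$
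Hence $C(f)\le\rho(\mathcal F)P$.

Next take an optimal flow $f^*$. For each arc, round $y=f_a^*/k_a$ up coordinatewise to $z\in\mathcal Z$, and put $\lambda_{a,z}=1$. This is feasible in (5), and $|z-y|\le\eta|y|+J\delta$.

If $|y|\ge J\delta/\eta$, Property 1(b) gives $g_a(z)\le(1+2\Lambda\eta)g_a(y)$. Otherwise $|z|\le2J\delta/\eta\le1$, so $g_a(z)\le2\Gamma J\delta/\eta$. Since $\mathrm{OPT}\ge\gamma s_{\min}d_{\min}$, the choice of $\delta$ gives
$$P\le(1+\eta)\big((1+2\Lambda\eta)\mathrm{OPT}+\eta\,\mathrm{OPT}\big)\le(1+\varepsilon)\mathrm{OPT}.\qquad\square$$

The algorithm avoids the shortest-path problems with negative cycles that arise in path equilibration. Its output can be used to start a descent method, such as that of Tidswell et al. (2021), without losing the guarantee.

Call the infimum of the factors attainable in polynomial time the *approximation threshold*. Theorems 2 and 3 give the following result.

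**Theorem 4.** *Assume P $\ne$ NP, and let all types in $\mathcal F$ have Property 1. The approximation threshold of SO($\mathcal F$) is exactly $\rho(\mathcal F)$, on general networks and on acyclic networks. If all types are non-decreasing, it is also $\rho(\mathcal F)$ on two-way networks. If all types are convex, there is a fully polynomial-time approximation scheme. Otherwise there is no polynomial-time approximation scheme.*

The same threshold applies to interacting flows at junctions. Suppose there is one class, but the arcs are partitioned into groups of $J$, and each group has cost $s\,k\,g(f_{a_1}/k,\dots,f_{a_J}/k)$. Algorithm 1 and its proof apply with groups in place of arcs. For the lower bound, use the device of Dafermos (1972). Make $J$ copies of the acyclic network of Theorem 2, route class $j$ in copy $j$, and group the copies of each arc. The objective is unchanged.

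## 5. Results for mixed fleets

We use the BPR speed $v(y)=v_0/(1+\alpha y^\beta)$, with $v_0,\alpha>0$ and an integer $\beta\ge1$. Following Song et al. (2013), class $j$ emits
$$e_j(v)=\mathfrak a_j/v+\mathfrak b_j+\mathfrak c_jv+\mathfrak d_jv^2$$
per unit length. All parameters are rational. A class is *emitting* if $\mathfrak a_j>0$ and $e_j>0$ on $(0,v_0]$. It is *emission-free* if $e_j\equiv0$. We consider only these two kinds of class. The road types without and with an optimal speed limit on each arc are
$$g^E(x)=\sum_jx_je_j(v(|x|)),\qquad g^L(x)=\min_{0<v\le v(|x|)}\sum_jx_je_j(v).$$
The function $g^L$ is non-decreasing. Let $g_j(y)=y\,e_j(v(y))$ be the cost of class $j$ travelling alone.

### 5.1. The envelope and dedicated lanes

**Lemma 4.** *The functions $g^E$ and $g^L$ have the same convex envelope, namely*
$$\Phi(x)=\inf\Big\{\sum_j\theta_j\,\check g_j(x_j/\theta_j):\ \theta_j>0,\ \sum_j\theta_j=1\Big\}.$$
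*If all classes are emitting, both functions have Property 1, and $\rho(g^L)\le\rho(g^E)<\infty$.*

**Proof.** Each summand is jointly convex in $(x_j,\theta_j)$, so $\Phi$ is convex. It is non-decreasing because each $\check g_j$ is.

Let $x\ne0$. Every admissible speed in the definition of $g^L$ equals $v(y)$ for some $y\ge|x|$. By convexity,
$$\check g_j(|x|)\le\frac{|x|}{y}\,g_j(y)=|x|\,e_j(v(y)).$$
Taking $\theta_j=x_j/|x|$, as a limit if some $x_j=0$, gives $\Phi\le g^L\le g^E$. Hence $\Phi\le\check g^L\le\check g^E$. Conversely, $x=\sum_j\theta_j\,(x_j/\theta_j)\mathbf 1_j$ and $\check g^E(y\mathbf 1_j)\le\check g_j(y)$. Convexity then gives $\check g^E\le\Phi$.

Now let all classes be emitting. Each $v\,e_j(v)$ is a positive polynomial on $[0,v_0]$. So there are positive constants with $A_1\le v\,e_j(v)\le A_2$ and $|v\,e_j'(v)|\le A_3e_j(v)$. Both $g^E$ and $g^L$ thus lie between $A_1$ and $A_2$ times the convex function $|x|/v(|x|)$. This proves Property 1(a) and bounds $\rho$ by $A_2/A_1$.

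For (b), multiply the speed used at $x$ by $v(|x'|)/v(|x|)\in[(1+\eta)^{-\beta},1]$. The new speed is admissible at $x'$, and each $e_j$ changes by a factor $1+O(\eta)$. The additional flow costs $O(\eta)g(x)$, because the $e_j$ are within constant factors of each other.

For (c), $g^E$ can be evaluated exactly. For $g^L$, only speeds in $[(A_1/A_2)v(|x|),\,v(|x|)]$ can be optimal, and a geometric grid of $O(1/\eta)$ such speeds suffices. Condition (d) was shown above. □

In this formula, $\theta_j$ is the share of road capacity reserved for class $j$. If the speed-limited cost of class $j$ alone is convex, it equals $\check g_j$, by the lemma with $J=1$. When this holds for every class, $\Phi$ is the cost of a road with dedicated lanes, each with its own speed limit. It is the multiclass counterpart of the benchmark of Tidswell et al. (2021).

### 5.2. Thresholds with speed limits

For $\kappa>1$, put $h=\kappa^{1/(\beta+1)}$ and
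$$K_\beta(\kappa)=\frac{\beta^\beta}{(\beta+1)^{\beta+1}}\cdot\frac{(\kappa-1)^{\beta+1}}{(h-1)(\kappa-h)^\beta},$$
and let $K_\beta(1)=1$. This is the generalised Kantorovich constant (Furuta et al., 2005).

**Theorem 5.** *Assume P $\ne$ NP. If all classes are emitting, then (a)–(c) hold.*

*(a) The threshold is $\sup_{x\ne0}g^E(x)/\Phi(x)$ without speed limits and $\sup_{x\ne0}g^L(x)/\Phi(x)$ with them. The latter also applies to two-way networks.*

*(b) With speed limits, a polynomial-time approximation scheme exists if and only if all differences $e_j-e_1$ are constant and the speed-limited cost of class 1 alone is convex.*

*(c) Both thresholds are at least $K_\beta(\kappa)$, where $\kappa=\max_j\mathfrak a_j/\min_j\mathfrak a_j$. Equality holds if $e_j(v)=\mathfrak a_j/v$ for all $j$.*

*If the fleet has both an emitting and an emission-free class, no constant factor is attainable, with or without speed limits.*

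**Proof.** Part (a) follows from Theorem 4 and Lemma 4.

For (b), we must decide when $g^L$ is convex. If the differences are constant, then
$$g^L(x)=\sum_j(\mathfrak b_j-\mathfrak b_1)x_j+g^L(|x|\mathbf 1_1),$$
so the condition is sufficient. Conversely, let $g^L$ be convex. Then so is its restriction to class 1. All $e_j$ are decreasing near zero, so $g^L=g^E$ for large $|x|$. On the plane of classes 1 and $j$, use the coordinates $y=|x|$ and $x_j$. For large $y$, the function is
$$g_1(y)+x_j\psi(y),\qquad \psi(y)=e_j(v(y))-e_1(v(y)).$$
Its Hessian has determinant $-\psi'(y)^2$, so $\psi'(y)=0$. Thus $e_j-e_1$ is constant on an interval, and hence everywhere.

For (c), define
$$G_1(x)=|x|^\beta\sum_j\mathfrak a_jx_j,\qquad G_2(x)=\inf_\theta\sum_j\frac{\mathfrak a_jx_j^{\beta+1}}{\theta_j^\beta}=\Big(\sum_j\mathfrak a_j^{1/(\beta+1)}x_j\Big)^{\beta+1},$$
where the last equality follows from Hölder's inequality. As $t\to\infty$, we have $g^L(tx)/t^{\beta+1}\to\alpha G_1(x)/v_0$. Using $\check g_j\le g_j$, we also have $\limsup\Phi(tx)/t^{\beta+1}\le\alpha G_2(x)/v_0$. Both thresholds are therefore at least $\sup G_1/G_2$.

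If $e_j(v)=\mathfrak a_j/v$ for all $j$, then
$$v_0g^E=v_0g^L=\sum_j\mathfrak a_jx_j+\alpha G_1,\qquad v_0\Phi=\sum_j\mathfrak a_jx_j+\alpha G_2,$$
so the thresholds equal $\sup G_1/G_2$.

This supremum is 1 if $\kappa=1$. Otherwise, normalise $|x|=1$ and $\min_j\mathfrak a_j=1$, and put $\mu=\sum_j\mathfrak a_j^{1/(\beta+1)}x_j\in[1,h]$. Convexity of $t\mapsto t^{\beta+1}$ gives
$$\frac{G_1(x)}{G_2(x)}\le\frac{(\kappa-1)\mu-(\kappa-h)}{(h-1)\,\mu^{\beta+1}},$$
with equality if only the two extreme classes are present. The right side equals 1 at both endpoints and exceeds 1 between them. Its only critical point is $\mu=(\beta+1)(\kappa-h)/(\beta(\kappa-1))$, where its value is $K_\beta(\kappa)$.

Finally, let class 1 be emitting and class 2 emission-free, and take $x=\mathbf 1_1+t\mathbf 1_2$. Letting $\theta_1\to1$ gives $\Phi(x)\le\check g_1(1)$. On the other hand, $g^E(x)\ge g^L(x)\to\infty$ as $t\to\infty$. So $\rho=\infty$ for both road types, and Theorem 2 applies. □

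The equality case of (c) is the classical model with values of time $\mathfrak a_j$. After measuring flows in units of road space, it also covers the first capacity model of Lazar et al. (2018) for autonomous vehicles, when the ratio of headways is the same on all roads. Table 1 gives some values. They are approached under heavy congestion. At a moderate load $x$, Theorem 2 gives the corresponding gap $g(x)/\Phi(x)$.

**Table 1.** Approximation thresholds for the BPR exponent $\beta=4$, where $\kappa$ is the ratio of the largest to the smallest value of time.

| $\kappa$ | 1 | 2 | 10 | 100 |
|---|---|---|---|---|
| $K_4(\kappa)$ | 1 | 1.05 | 1.65 | 5.70 |

## 6. Conclusion

For road types with Property 1, the best polynomial-time guarantee for system-optimal TA is the largest gap between the cost of one road and its convex envelope, unless P = NP. The lower bound holds for every continuous road type. For mixed fleets, speed limits generally leave this gap open, and the relaxation that is optimal in the worst case separates the classes into lanes.

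These are worst-case results. They do not determine the threshold on planar networks, for a bounded number of OD pairs, or on two-way networks whose total arc cost can decrease with flow. The planar case is the most relevant of these to road networks.
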